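# APPROXIMATION SCHEMES FOR DIVERSE KEMENY RANK AGGREGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Kemeny consensus minimizes the total Kendall–tau distance to a set of input rankings. When very different rankings are almost equally good, one would like to see $k$ of them, as far apart as possible. So far only parameterized algorithms were known for this problem. Polynomial-time guarantees were obtained recently for the Spearman footrule, where a consensus is a minimum-cost matching, and the Kendall–tau case was left open.

We give approximation algorithms for diverse Kemeny aggregation that exceed any prescribed cost budget by a factor of at most $1+\epsilon$. Some excess is unavoidable unless P = NP. For diameter and for sum dispersion with arbitrary $k$, we attain a $1-\epsilon$ fraction of the optimal diversity in deterministic polynomial time, with an exponent independent of $\epsilon$. For min dispersion we attain $1-\epsilon$ for every fixed $k$. When $k$ is part of the input, we attain $1/2-\epsilon$ in randomized polynomial time, and the guarantee holds for the realized minimum distance. The main tool is a structure theorem: up to small relative error, a Kendall–tau ball is a polynomial-size union of products of independent blocks. The same theorem gives the $1-\epsilon$ ratios for approximate footrule medians.

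## 1 INTRODUCTION

Voting, metasearch and group recommendation all require merging many rankings into one. The standard rule, due to Kemeny (1959), selects a ranking with the fewest pairwise disagreements with the inputs, that is, a median under the Kendall–tau distance. Computing it is NP-hard (Bartholdi et al., 1989; Dwork et al., 2001), but it has a polynomial-time approximation scheme (Kenyon-Mathieu & Schudy, 2007).

One near-optimal ranking does not tell us how firmly the data determine the outcome. The good rankings may form a tight cluster, or they may disagree with each other as much as the voters do. *Diverse rank aggregation* exposes the difference by asking for $k$ good rankings that are far apart. The usual measures are the sum of the pairwise distances (*sum dispersion*) and their minimum (*min dispersion*). For $k=2$ both are the *diameter*.

Arrighi et al. (2021) introduced this problem for the Kemeny rule. Their algorithms are exponential in the unanimity width of the input, which can be linear in the number of candidates. Anonymous (2026), the starting point of our work, began the study of polynomial-time algorithms, using the Spearman footrule in place of Kendall–tau. For optimal footrule medians, that paper solves sum dispersion exactly and proves min dispersion NP-hard for each $k\ge3$. For approximate medians, it proves that even the diameter is NP-hard, and obtains ratios $1-1/k$ for sum dispersion and $1/2$ for min dispersion with fixed $k$. It asks whether these ratios are tight and what can be proved under Kendall–tau.

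Its methods, matchings and determinants, solve the underlying median problem exactly and so cannot be expected to handle Kendall–tau. Passing through the factor-two equivalence of the distances loses constant factors in both cost and diversity. Perturbing one near-optimal ranking does not suffice either. An $\epsilon$ fraction of the average distance to the inputs pays for a perturbation of only that size, while two optimal rankings can be twice that average distance apart. Can we instead search all near-optimal Kemeny rankings in polynomial time?

**Our contributions.** We show that we can. The input consists of $n$ rankings of $d$ candidates, an integer $k$, and a cost budget $B$. Our outputs cost at most $(1+\epsilon)B$, and their diversity is compared with that of the best $k$ rankings of cost at most $B$. Throughout, $f$ denotes a computable function that may change between occurrences.

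| Objective (Kendall–tau) | Ratio | Time | Theorem |
|---|---|---|---|
| Diameter, sum dispersion | $1-\epsilon$ | $f(\epsilon)(ndk)^{O(1)}$ | 4.1 |
| Min dispersion | $1-\epsilon$ | $f(k,\epsilon)(nd)^{O(1)}$ | 5.1 |
| Min dispersion | $1/2-\epsilon$ | $(ndk)^{f(\epsilon)}$, randomized | 5.2 |

To our knowledge, these are the first polynomial-time approximation guarantees for diverse Kemeny aggregation.

*A product decomposition.* Pairwise comparisons are tied together by transitivity, so they cannot be chosen independently. We show that, near a reference ranking, these ties can be confined to the blocks of a multiscale grid (Theorem 3.1). Any combination of choices in the blocks is close to a true ranking, and every nearby ranking is close to such a combination. The error is a small fraction of the radius of the ball, which may be far below $d^2$.

*Diameter and sum dispersion.* For fixed $k$, the decomposition lets us list, approximately, every pattern of costs and pairwise distances that $k$ good rankings can have (Lemma 4.2). Sum dispersion for arbitrary $k$ reduces to this case.

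*Min dispersion.* For arbitrary $k$, we construct a polynomial-time oracle that finds a good ranking nearly as far as possible from any number of given rankings (Lemma 5.4). Improving the resulting ratio beyond $1/2$ would give the same improvement for constructing binary codes (Proposition 5.5).

*Approximate footrule medians.* The two $1-\epsilon$ ratios also hold under the footrule (Theorem 6.1). Thus the ratios $1/2$ and $1-1/k$ of Anonymous (2026) cease to be tight once the budget has any slack.

Appendix A discusses further related work and the origins of the techniques we use.

## 2 PRELIMINARIES

A ranking $\sigma$ places candidate $i\in[d]$ at position $\sigma(i)$. We assume $d\ge2$ and $0<\epsilon<1/2$.

**Distance metrics.** The Kendall–tau distance $K(\sigma,\tau)$ is the number of pairs that $\sigma$ and $\tau$ order differently. The footrule is $F(\sigma,\tau)=\sum_i|\sigma(i)-\tau(i)|$. They satisfy $K\le F\le2K$ (Diaconis & Graham, 1977). We write $\mathrm{dist}$ for the metric in use, which is $K$ unless stated otherwise.

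**Definition 2.1 (Aggregation cost).** For a multiset $S$ of $n$ rankings, let $\mathrm{cost}(\sigma)=\frac1n\sum_{\pi\in S}\mathrm{dist}(\sigma,\pi)$ and $C^\star=\min_\sigma\mathrm{cost}(\sigma)$.

**Definition 2.2 (Diverse rank aggregation).** For $T=(\sigma_1,\dots,\sigma_k)$, with repetitions allowed, let
$$\mathtt{Obj}_{sum}(T)=\sum_{a<b}\mathrm{dist}(\sigma_a,\sigma_b),\qquad \mathtt{Obj}_{min}(T)=\min_{a<b}\mathrm{dist}(\sigma_a,\sigma_b).$$
Given a budget $B\ge C^\star$, let $\mathtt{OPT}_{sum}$ and $\mathtt{OPT}_{min}$ be their maxima over $k$-tuples of rankings of cost at most $B$.

To compete with all $(1+\alpha)$-approximate medians, for any $\alpha\ge0$, take $B=(1+\alpha)\,\mathrm{cost}(\hat\sigma)$ for a $(1+\epsilon)$-approximate median $\hat\sigma$. We assume $B>0$, since otherwise all inputs coincide.

**A reference ranking.** By the triangle inequality, the cheapest input ranking costs at most $2C^\star$. Rename the candidates so that it is the identity $\mathrm{id}$, and put
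$$R=\min\Big\{4B,\tbinom d2\Big\},\qquad \mathcal B=\{\sigma:K(\sigma,\mathrm{id})\le R\}.$$
Under either metric, every ranking of cost at most $2B$ lies in $\mathcal B$, because $K(\sigma,\mathrm{id})\le\mathrm{cost}(\sigma)+\mathrm{cost}(\mathrm{id})$.

**Inversion vectors.** Let $\mathrm{inv}(\sigma)$ be the indicator vector of the pairs $i<j$ with $\sigma(i)>\sigma(j)$. Write $|\cdot|$ for the $\ell_1$ norm, and let $\mu=\frac1n\sum_{\pi\in S}\mathrm{inv}(\pi)$. For a nonnegative vector $v$, define
$$\kappa_\tau(v)=|v|+|\mathrm{inv}(\tau)|-2\langle v,\mathrm{inv}(\tau)\rangle,\qquad c(v)=|v|+|\mu|-2\langle v,\mu\rangle.\tag{1}$$
These functions are affine, with coefficients in $[-1,1]$. At $v=\mathrm{inv}(\sigma)$ they equal $K(\sigma,\tau)$ and the Kendall–tau cost of $\sigma$. Also, $|\mu|\le R$.

## 3 A PRODUCT DECOMPOSITION OF THE KENDALL–TAU BALL

**Grids.** Fix an integer $M\ge3$ and let $q=M^M$. A *grid* is specified by two integers. The first, $a_0\in\{0,\dots,M-1\}$, determines the widths
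$$h_\ell=M^{a_0+(\ell-1)M},\qquad \ell\ge0.$$
Thus $h_0<1$, the other widths are integers, and $h_{\ell+1}=qh_\ell$. Let $\ell^\star\ge0$ be least with $h_{\ell^\star+1}\ge d$. The second integer, $b_0\in\{0,\dots,h_{\ell^\star+1}-1\}$, determines the nested sets
$$G_\ell=b_0+\tfrac1{2q}+h_\ell\mathbb Z,$$
none of which contains an integer. There are at most $Mqd$ grids.

For $0\le\ell\le\ell^\star$, a *block of level $\ell$* is an open interval between consecutive points of $G_{\ell+1}$. The $q-1$ points of $G_\ell$ inside it are its *gates*. They cut it into $q$ open *cells*, which are blocks of level $\ell-1$ when $\ell\ge1$.

Candidate $i$ belongs to the blocks that contain the number $i$, and we ignore blocks without candidates. When a block is understood, $h$ denotes its cell width and $L=qh$ its length. It has at most $L$ candidates, and each shares its cell with fewer than $h$ others.

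**States and plans.** A *state* $x$ of a block gives each of its candidates one of $q$ values: stay, or move to one of the gates. The *key* of $i$ is $i$ if it stays and the gate if it moves. Let $v(x)$ be the indicator vector of the pairs $i<j$ that lie in *different cells* of the block and satisfy $\mathrm{key}(i)>\mathrm{key}(j)$. The *load* $e(x)$ is $h$ times the number of movers. Every pair in $v(x)$ contains a mover, so
$$|v(x)|\le q\,e(x).\tag{2}$$

A *plan* $z$ chooses a state $z_I$ for every block $I$, with no constraint between blocks. Put
$$V(z)=\sum_Iv(z_I),\qquad e(z)=\sum_Ie(z_I).$$
A pair lies in different cells of at most one block. Hence the summands of $V(z)$ have disjoint supports, and $V(z)$ is a 0/1 vector.

To turn $z$ into a ranking $\sigma_z$, give each candidate its key from the highest level at which it moves, or its own index if it never moves. Then sort by these keys, breaking ties by index.

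**Theorem 3.1 (Product decomposition).** *Let $0<\eta<1$, $k\ge1$ and $M=\lceil32k/\eta\rceil$.*

*(a) Every plan $z$ on every grid satisfies $|\mathrm{inv}(\sigma_z)-V(z)|\le e(z)$.*

*(b) For any $\sigma_1,\dots,\sigma_k\in\mathcal B$, there are plans $z^1,\dots,z^k$ on a common grid with $e(z^a)\le\eta R$ and $|\mathrm{inv}(\sigma_a)-V(z^a)|\le2\eta R$ for all $a$.*

On a random grid, a typical candidate travels across many cells of some block without leaving that block. Rounding its destination to a gate then costs little compared with the length of its move, and so does ignoring its effect on lower levels. The proof is in Appendix B.

## 4 APPROXIMATION SCHEME FOR MAX-SUM DISPERSION

**Theorem 4.1.** *There is a deterministic algorithm that, given $S$, $B$, $k\ge2$ and $\epsilon$, outputs a $k$-tuple $T$ of rankings of cost at most $(1+\epsilon)B$ with $\mathtt{Obj}_{sum}(T)\ge(1-\epsilon)\mathtt{OPT}_{sum}$. It runs in time $f(\epsilon)(ndk)^{O(1)}$.*

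Costs are multiples of $1/n$. Trying all budgets with $\epsilon<1/(nd^2)$ would therefore produce an exact Kemeny median. Unless P = NP, the slack cannot be removed, and the running time cannot be polynomial in $1/\epsilon$.

The algorithm rests on the following lemma, which does not refer to any particular diversity measure.

**Lemma 4.2 (Listing all distance patterns).** *Given $k\ge1$ and $0<\xi<1$, one can compute in time $f(k,\xi)(nd)^{O(1)}$ a list of $k$-tuples of rankings with the following property. For all $\sigma^\star_1,\dots,\sigma^\star_k\in\mathcal B$, some listed tuple satisfies, for all $a,b$,*
$$|\mathrm{cost}(\sigma_a)-\mathrm{cost}(\sigma_a^\star)|\le\xi R,\qquad|\mathrm{dist}(\sigma_a,\sigma_b)-\mathrm{dist}(\sigma^\star_a,\sigma^\star_b)|\le\xi R.$$

Inside a block, only a constant number of candidate classes need to be distinguished. Across blocks, all relevant quantities add. The proof is in Appendix C.

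**Algorithm description.** Put $\gamma=\epsilon/16$. Lemma 4.2 with $k=1$ and $\xi=\epsilon/8$ gives a ranking $\sigma_0$ of cost at most $(1+\epsilon/2)B$. Under either metric,
$$K(\sigma,\sigma_0)\le\gamma R\quad\Longrightarrow\quad\mathrm{cost}(\sigma)\le(1+\epsilon/2)B+2\gamma R\le(1+\epsilon)B.\tag{3}$$
The algorithm then proceeds as follows.

1. Apply Lemma 4.2 with $k_0=\min\{k,\lceil2/\epsilon\rceil\}$ rankings and $\xi=\epsilon\gamma/8$.
2. Add one more $k_0$-tuple, split as evenly as possible between $\sigma_0$ and a ranking at Kendall–tau distance $\lfloor\gamma R\rfloor$ from it.
3. Among the tuples whose costs are all at most $(1+\epsilon)B$, keep one of largest sum dispersion.
4. If $k>k_0$, draw $k$ of its members independently and uniformly, and derandomize the draws by conditional expectations.

The analysis is in Appendix D.

## 5 RESULTS FOR MAX-MIN DIVERSITY

**Theorem 5.1.** *There is a deterministic algorithm that, given $S$, $B$, $k\ge2$ and $\epsilon$, outputs a $k$-tuple $T$ of rankings of cost at most $(1+\epsilon)B$ with $\mathtt{Obj}_{min}(T)\ge(1-\epsilon)\mathtt{OPT}_{min}$. It runs in time $f(k,\epsilon)(nd)^{O(1)}$.*

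**Theorem 5.2.** *There is a randomized algorithm that, given $S$, $B$, $k\ge2$, $\epsilon$ and $0<\zeta<1/2$, outputs a $k$-tuple $T$ of rankings of cost at most $(1+\epsilon)B$ such that $\mathtt{Obj}_{min}(T)\ge(1/2-\epsilon)\mathtt{OPT}_{min}$ with probability at least $1-\zeta$. It runs in time $(ndk)^{f(\epsilon)}\log(1/\zeta)$.*

An additive error $\xi R$ is useful only if $\mathtt{OPT}_{min}$ is a constant fraction of $R$. The next lemma handles the other case. Let $\gamma$ and $\sigma_0$ be as in Section 4, and put $\delta=\gamma/64$.

**Lemma 5.3 (Small separations).** *Given an integer $1\le\rho\le\delta R$, one can deterministically compute, in time $k^{f(\epsilon)}d^{O(1)}$, one of the following:*

*(i) $k$ rankings within Kendall–tau distance $\gamma R$ of $\sigma_0$, with pairwise Kendall–tau distances at least $\rho$;*

*(ii) a set $\mathcal N$ of at most $k^{f(\epsilon)}$ rankings such that every member of $\mathcal B$ is within Kendall–tau distance $\gamma\rho$ of $\mathcal N$.*

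For large separations and unbounded $k$, we add one ranking at a time, as Anonymous (2026) does. The exact footrule oracle of that paper takes time exponential in the number of rankings already chosen. Our oracle is approximate and takes polynomial time.

**Lemma 5.4 (Robust-farthest oracle).** *Let $\tau_1,\dots,\tau_t\in\mathcal B$ with $t\ge1$, a number $D$, and $0<\xi<1$ be given. Suppose that some ranking of cost at most $B$ is at distance at least $D$ from every $\tau_j$. A randomized algorithm running in time $(ndt)^{f(\xi)}$ finds, with probability at least $1/2$, a ranking of cost at most $B+\xi R$ at distance at least $D-\xi R$ from every $\tau_j$.*

**Construction of the oracle.** We first reduce a plan to a selection from an explicit set of options. Options that affect few pairs can be chosen by rounding a linear program. A plan uses only logarithmically many of the other options, but guessing them directly would take quasi-polynomial time. We show that a type of option available in many places can be relocated at random without moving noticeably closer to any $\tau_j$. It then suffices to keep a small pool of each type, and only polynomially many guesses remain. Appendix F gives the details. Lemma 5.3 and both theorems are proved in Appendix E.

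**The ratio $1/2$.** Let $D(m,k)$ be the largest possible minimum distance of $k$ words in $\{0,1\}^m$.

**Proposition 5.5.** *Suppose that Theorem 5.2 holds for every fixed $\epsilon$ with a ratio $\beta$ in place of $1/2-\epsilon$. Then, for every fixed $\epsilon$, one can construct $k$ words in $\{0,1\}^m$ with minimum distance at least $\beta D(m,k)-\epsilon m$ in randomized time polynomial in $m$ and $k$.*

This is not a hardness result. However, we know of no such construction with $\beta>1/2$ that covers the whole range $m=\Theta(\log k)$. The algorithms of Chakraborty et al. (2026) and Goswami et al. (2026) also give $1/2$ there.

## 6 DIVERSITY AMONG APPROXIMATE FOOTRULE MEDIANS

**Theorem 6.1.** *Theorems 4.1 and 5.1 also hold when cost and diversity are measured by the Spearman footrule, with running times $(ndk)^{f(\epsilon)}$ and $(nd)^{f(k,\epsilon)}$, respectively.*

The footrule does not add across blocks, since a long move shifts every candidate it passes. A block, however, sees the levels above it through just one integer offset per ranking, and a dynamic program can track these offsets. The proof is in Appendix G. The algorithms of Anonymous (2026) respect the budget exactly, so Theorem 6.1 does not subsume them.

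## 7 CONCLUSION

With an arbitrarily small slack in cost, diverse Kemeny aggregation has approximation schemes for diameter, for sum dispersion, and for min dispersion with fixed $k$. For arbitrary $k$, min dispersion has a polynomial-time $(1/2-\epsilon)$-approximation.

The dependence on $\epsilon$ and $k$ is far too large for implementation, and we report no experiments. Reducing it is the main open problem. We also do not derandomize Theorem 5.2 or extend it to the footrule.

## A OTHER RELATED WORK

De et al. (2023) give parameterized algorithms for distinct, but not necessarily distant, Kemeny rankings. Gálvez et al. (2025) obtain bicriteria schemes for sum dispersion for knapsack and for planar independent set and vertex cover. Our form of guarantee follows theirs, as does the separate treatment of small and large $k$. Their framework requires problem-specific subroutines and does not cover min dispersion.

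Chakraborty et al. (2026) study diverse Hamming medians, where the coordinates are independent from the start. Goswami et al. (2026) give a polynomial-time $1/6$-approximation and a quasi-polynomial $(1/2-\epsilon)$-approximation for min dispersion of matroid bases. They too round a linear program inside a farthest-point oracle.

Several of our ingredients are classical:

- Rounding positions to buckets underlies the schemes with additive error $\epsilon d^2$ for ordering problems (Arora et al., 2002; Frieze & Kannan, 1999). Kenyon-Mathieu & Schudy (2007) combine such a scheme with local search and divide-and-conquer to find one good ranking.
- Randomly shifted hierarchical grids are used as in Arora (1998).
- The refinement argument in Appendix F.1 is the energy increment of weak regularity (Frieze & Kannan, 1999).
- Appendix C uses Maurey's sampling argument and the geometric rounding of objective vectors (Papadimitriou & Yannakakis, 2000).
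- Inversion tables were used to build permutation codes by Barg & Mazumdar (2010).
- Farthest-first selection is due to Gonzalez (1985) and Ravi et al. (1994).

## B PROOF OF THE PRODUCT DECOMPOSITION

**Lemma B.1.** *If $\sigma'$ is obtained by sorting the candidates by real keys $y_i$, then every ranking $\sigma$ satisfies $K(\sigma,\sigma')\le4\sum_i|y_i-\sigma(i)|$.*

*Proof.* Let $r_i=|y_i-\sigma(i)|$. If the two rankings disagree on $\{i,j\}$, then $|\sigma(i)-\sigma(j)|\le r_i+r_j\le2\max\{r_i,r_j\}$. Charge the pair to a member with the larger error. Candidate $i$ is charged at most $4r_i$ times. □

*Proof of Theorem 3.1.* (a) Two candidates with no common block have their final keys in different top-level blocks. Their pair is inverted in neither vector.

Otherwise let $I$ be their lowest common block. They lie in different cells of $I$; at level $0$ this uses $h_0<1$. Suppose that neither moves at a level above $I$. If one of them moves in $I$, its final key is the gate chosen by $z_I$. If it stays in $I$, its final key lies in its own open cell of $I$. So the final keys compare exactly as the keys of $z_I$ do, and the two vectors agree on this pair.

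In every remaining pair, one candidate moves in some block, and the other shares its cell in that block. A move accounts for fewer than $h$ such pairs. The two 0/1 vectors therefore differ in at most $e(z)$ entries.

(b) Choose $a_0$ and then $b_0$ uniformly at random. Fix $\sigma\in\mathcal B$ and let $\Delta_i=|\sigma(i)-i|$, so that $\sum_i\Delta_i\le2R$. For $\Delta_i\ge1$, let $\ell$ be the level with $h_\ell\le\Delta_i<h_{\ell+1}$. Call $i$ *regular* if
$$Mh_\ell\le\Delta_i<h_{\ell+1}/M$$
and the numbers $i$ and $\sigma(i)$ lie in the same block of level $\ell$.

The displayed condition fails exactly when $\lfloor\log_M\Delta_i\rfloor-a_0$ is $0$ or $M-1$ modulo $M$. This has probability $2/M$. Given that it holds, a point of $G_{\ell+1}$ separates $i$ from $\sigma(i)$ with probability $\Delta_i/h_{\ell+1}<1/M$.

Define $z$ by moving each regular $i$, at its level $\ell$ only, to a gate within $h_\ell\le\Delta_i/M$ of $\sigma(i)$. There are no other moves. Then $e(z)\le2R/M\le\eta R$.

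The expected distance from the final key of $i$ to $\sigma(i)$ is at most $\Delta_i/M+3\Delta_i/M$. By Lemma B.1, $\mathbb E\,K(\sigma,\sigma_z)\le32R/M$. Summing over the $k$ rankings, some grid has $\sum_aK(\sigma_a,\sigma_{z^a})\le\eta R$. Part (a) completes the proof. □

We next describe how a block interacts with an arbitrary ranking $\tau$. List the candidates of the block in the order of $\tau$, and cut the list into $q$ consecutive *$\tau$-groups* of size at most $\lceil h\rceil$. Let $A_\tau(x)$ count the pairs in $v(x)$ that are inverted by $\tau$ and lie in different $\tau$-groups.

**Lemma B.2.** *Whether a pair belongs to $v(x)$ depends only on the cells and values of its members. Whether it is counted by $A_\tau(x)$ depends only on their cells, $\tau$-groups and values. Moreover,*
$$A_\tau(x)\le\langle v(x),\mathrm{inv}(\tau)\rangle\le A_\tau(x)+e(x).$$

*Proof.* For candidates in different cells, the cells determine the order of the indices. Together with the values, they determine the comparison of the keys. Different $\tau$-groups determine the order under $\tau$. Finally, each pair in $v(x)$ contains a mover, and a mover shares its $\tau$-group with fewer than $h$ others. □

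## C LISTING ALL DISTANCE PATTERNS

*Proof of Lemma 4.2.* Let $\eta$ be $\xi$ divided by a sufficiently large absolute constant. We run the algorithm on every grid. For the analysis, fix the grid and the plans $z^1,\dots,z^k$ that Theorem 3.1(b) gives for $\sigma_1^\star,\dots,\sigma_k^\star$.

**A sample of the inputs.** Let $s=\lceil q/\eta^2\rceil$, and let $\hat\mu$ be the mean inversion vector of $s$ independent uniform members of $S$. Then $\mathbb E\|\hat\mu-\mu\|_2^2\le|\mu|/s\le R/s$. By conditional expectations, we find a sample with $\|\hat\mu-\mu\|_2^2\le R/s$ deterministically. For every plan with $e(z)\le R$, inequality (2) and Cauchy–Schwarz give
$$|\langle V(z),\hat\mu-\mu\rangle|\le\sqrt{qR}\sqrt{R/s}\le\eta R.\tag{4}$$

**One block.** The *class* of a candidate consists of its cell and its $\pi$-groups for the $s$ sampled rankings $\pi$. A *joint state* $(x^1,\dots,x^k)$ gives each candidate a $k$-tuple of values. Call the candidate *active* if one of these values is a move. The *histogram* of a joint state counts the active candidates by class and value tuple.

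Let $\beta=1/(qk)$. For every realizable histogram whose entries are $0$ or of the form $\lceil(1+\beta)^j\rceil$ with $j\ge0$, fix one *canonical* joint state. A block has at most $(2+\log_{1+\beta}d)^{q^{1+s+k}}$ canonical joint states, and they are easy to list.

We can make the plans $z^a$ canonical in two steps. First, round every histogram entry down to a permitted value by making some active candidates stay in all $k$ states. This affects at most a $\beta$ fraction of the active candidates in each block, and each affected candidate lies in at most $L$ pairs. No load increases, and each $V(z^a)$ changes by at most $\beta q\sum_be(z^b)\le\eta R$.

Second, permute the candidates within classes to reach the canonical joint state. By Lemma B.2, this preserves the loads, the norms $|v(x^a)|$, and the distances $|v(x^a)-v(x^b)|$. It changes $\langle v(x^a),\hat\mu\rangle$ by at most $e(x^a)$.

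Define the *signature* of a tuple of plans to be the vector of all the numbers
$$e(z^a),\qquad|V(z^a)|,\qquad\langle V(z^a),\hat\mu\rangle,\qquad|V(z^a)-V(z^b)|.$$
We have shown that some canonical tuple has loads at most $\eta R$ and a signature within $O(\eta R)$ of the original in every coordinate. All these coordinates are $O(R)$.

**Combining the blocks.** Signatures are nonnegative. They add over blocks, since different blocks control disjoint sets of pairs. Place the blocks at the leaves of a balanced binary tree of depth at most $p=O(\log d)$, where $p\ge1$. At each internal node, combine the two child lists in all possible ways. Then round every nonzero coordinate down to a power of $1+\eta/(2p)$, and keep one combination, with its exact signature, for each rounded vector.

By induction on the tree, every canonical tuple has a representative at the root whose coordinates agree with its own up to a factor $(1+\eta/(2p))^p\le1+\eta$. We output $(\sigma_{y^1},\dots,\sigma_{y^k})$ for each representative $(y^1,\dots,y^k)$.

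One representative has loads at most $2\eta R$ and a signature within $O(\eta R)$ of that of the original plans. By (1), (4) and Theorem 3.1, its costs and pairwise distances are within $O(\eta R)\le\xi R$ of those of the $\sigma_a^\star$.

**Running time analysis.** The coordinates are multiples of $1/(qs)$ and are at most $O(d^2\log d)$. Every list therefore has size at most $f(k,\xi)(\log 2d)^{f(k,\xi)}$, which is at most $d$ times a function of $k$ and $\xi$. There are at most $Mqd$ grids, each with $O(d\log d)$ blocks. □

## D CORRECTNESS OF THE MAX-SUM ALGORITHM

The next proof, and the proof of Theorem 5.1, apply to either metric once Lemma 4.2 is available for it.

*Proof of Theorem 4.1.* Let $A^\star$ be the largest average pairwise distance of $k_0$ rankings of cost at most $B$. Let $A$ be the average for the tuple kept in step 3. The listed approximation of an optimal $k_0$-tuple passes the cost test, because $\xi R\le\epsilon B$. The extra tuple passes it by (3). We claim that $A\ge(1-\epsilon/2)A^\star$.

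- If $\gamma R<1$, then $\xi R<1$. Distances are integers, so the listed tuple reproduces them exactly.
- If $\gamma R\ge1$ and $A^\star\le\gamma R/4$, the extra tuple has average at least $\lfloor\gamma R\rfloor/2\ge A^\star$.
- If $A^\star>\gamma R/4$, the listed tuple loses at most $\xi R\le\epsilon A^\star/2$.

This settles the case $k=k_0$. If $k>k_0$, a random $k_0$-subtuple of an optimal $k$-tuple shows that $A^\star\ge\mathtt{OPT}_{sum}/\binom k2$. Step 4 yields an average of at least $(1-1/k_0)A\ge(1-\epsilon)A^\star$. The running time follows from Lemma 4.2, since $k_0\le\lceil2/\epsilon\rceil$. □

## E ANALYSIS OF THE MAX-MIN ALGORITHMS

### E.1 Small separations

*Proof of Lemma 5.3.* Put $r=\gamma R$ and $d'=\lfloor d/2\rfloor$. Then $64\le64\rho\le r\le d'^2$.

For the construction in (i), number the candidates in the order of $\sigma_0$. The *inversion table* of $\sigma$ records, for each $i$, how many $j<i$ are placed after $i$. This is a bijection from rankings onto $\prod_i\{0,\dots,i-1\}$. The entries sum to $K(\sigma,\sigma_0)$, and the $\ell_1$ distance between two tables is at most the Kendall–tau distance between their rankings. We use only the last $d'$ entries, each of which can take any value in $\{0,\dots,d'\}$.

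We encode words of length $g$ over $Q$ symbols as tables.

- If $r\le4d'$, let $g=\lfloor r/16\rfloor$ and $Q=\lfloor d'/g\rfloor\ge4$. Give each position of the word its own $Q$ entries, and encode a symbol as a unit vector.
- If $r>4d'$, let $g=d'$, $u=\lceil4\rho/g\rceil$ and $Q=\lfloor r/(gu)\rfloor$. Either $u=1$ or $u\le8\rho/g$, so $Q\ge4$. Give each position one entry, with values $0,u,\dots,(Q-1)u$. These are at most $r/g\le d'$.

In both cases the entries of a table sum to at most $r$. Words that differ in at least $g/4$ positions give tables at distance at least $\rho$. Indeed, the distance is at least $g/2\ge r/64$ in the first case and at least $ug/4$ in the second.

Two random words differ in fewer than $g/4$ positions with probability at most $2^gQ^{-3g/4}\le Q^{-g/4}$. If $Q^g>k^8$, the expected number of such pairs among $k$ random words is less than $1$. Fixing the symbols one at a time by conditional expectations gives (i).

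Suppose now that $Q^g\le k^8$, and return to the numbering by $\mathrm{id}$. Let $w=\lceil\gamma\rho/(4d)\rceil$. For each $y\in w\mathbb Z^d$ with $|y|\le2R$, put in $\mathcal N$ the ranking obtained by sorting the keys $i+y_i$. Given $\sigma\in\mathcal B$, round each $\sigma(i)-i$ toward zero to a multiple of $w$. This gives such a vector $y$, with total error at most $d(w-1)\le\gamma\rho/4$. By Lemma B.1, $\sigma$ is within distance $\gamma\rho$ of $\mathcal N$.

The number of vectors $y$ is at most $\binom{2d+p}{p}$, where $p=\lfloor2R/w\rfloor$. Let the constants in the rest of the proof depend on $\gamma$. In the first case, $p=O(g)$ and $d=O(gQ)$. In the second, $w=\Omega(u)$, so $d=O(g)$ and $p=O(gQ)$. Either way, the binomial coefficient is $Q^{O(g)}=k^{O(1)}$. This gives (ii). □

### E.2 The approximation algorithms

Both algorithms try every integer $\rho\in[d^2]$. They return the best tuple found whose costs are all at most $(1+\epsilon)B$, with $k$ copies of $\sigma_0$ as a default. We may therefore assume that $\rho=\mathtt{OPT}_{min}\ge1$.

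*Proof of Theorem 5.1.* If $\rho>\delta R$, apply Lemma 4.2 with $\xi=\epsilon\delta$. Some listed tuple has costs at most $B+\xi R\le(1+\epsilon)B$ and distances at least $\rho-\xi R\ge(1-\epsilon)\rho$.

Otherwise apply Lemma 5.3. Outcome (i) suffices by (3). In outcome (ii), try all $k$-tuples from $\mathcal N$. Moving each member of an optimal tuple to its nearest point of $\mathcal N$ raises its cost by at most $2\gamma\rho\le\epsilon B$. It leaves the distances at least $(1-4\gamma)\rho\ge(1-\epsilon)\rho$. □

*Proof of Theorem 5.2.* We use the usual packing argument. Suppose that $k$ points have pairwise distances at least $\rho$. An open ball of radius $\rho/2$ contains at most one of them. So, given fewer than $k$ other points, one of the $k$ is at distance at least $\rho/2$ from all of those points.

If $\rho\le\delta R$, apply Lemma 5.3, and note that outcome (i) again suffices. In outcome (ii), the members of $\mathcal N$ of cost at most $(1+\epsilon)B$ include $k$ rankings with pairwise distances at least $(1-\epsilon)\rho$. By the packing argument, farthest-first selection among these members attains $(1-\epsilon)\rho/2$.

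If $\rho>\delta R$, start with $\sigma_0$ and add rankings using Lemma 5.4, with $D=\rho/2$ and $\xi=\epsilon\delta$. Every chosen ranking costs at most $(1+\epsilon)B$, and hence lies in $\mathcal B$. The packing argument supplies the hypothesis of the lemma at each step. Each new ranking is at distance at least $\rho/2-\epsilon\delta R\ge(1/2-\epsilon)\rho$ from the earlier ones. The output of the oracle can be checked, so $\lceil\log_2(k/\zeta)\rceil$ attempts per step bring the total failure probability below $\zeta$. □

### E.3 The connection to binary codes

*Proof of Proposition 5.5.* We use the encoding of bits by adjacent pairs from Anonymous (2026, Appendix F). Let $d=2m$, and let $S$ consist of the identity and the ranking that swaps every pair $\{2i-1,2i\}$. The cost of a ranking is $m/2$ plus its number of inversions outside these $m$ pairs.

With $B=m/2$, the rankings within budget form an isometric copy of $\{0,1\}^m$, so $\mathtt{OPT}_{min}=D(m,k)$. A ranking of cost at most $(1+\epsilon)B$ has at most $\epsilon m/2$ inversions outside the $m$ pairs. Restricting the output inversion vectors to these pairs therefore lowers each distance by at most $\epsilon m$. □

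## F THE ROBUST-FARTHEST ORACLE

We prove Lemma 5.4. Let $\eta$ be $\xi$ divided by a sufficiently large absolute constant, and take $M$ and $q$ from Theorem 3.1 with $k=1$. Let $\mathcal T$ consist of $S$ and $\tau_1,\dots,\tau_t$. Set
$$N=n+t,\qquad W=q^2R,\qquad\omega=\eta/q^2,\qquad\Lambda=\lceil3\omega^{-2}\ln(100N)\rceil,\qquad\theta=W/\Lambda.$$
Note that $\omega W=\eta R$. The notation $O(\eta R)$ hides only absolute constants. Call a nonnegative vector $v$ *good* if
$$c(v)\le B+O(\eta R)\qquad\text{and}\qquad\kappa_{\tau_j}(v)\ge D-O(\eta R)\ \text{ for all }j.$$
The constants in this definition will increase a bounded number of times.

The algorithm tries all grids. By Theorem 3.1(b), some grid has a plan $z^\star$ with $e(z^\star)\le\eta R$ and $V(z^\star)$ good. Fix this grid and plan.

Call a block *dense* if more than $h$ of its candidates move in $z^\star$. A dense block has $L^2\le q^2e(z_I^\star)$. In any block, $L$ times the number of movers equals $q\,e(z_I^\star)$. Hence
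$$\sum_{I\text{ dense}}L^2+\sum_{I\text{ not dense}}L\cdot(\text{number of movers in }I)\le q^2e(z^\star)\le W.\tag{5}$$

### F.1 Short menus for dense blocks

The algorithm tries every $J\subseteq\mathcal T$ with $|J|\le q/\omega^2$. For each block with $L^2\le W$, it builds a *menu* of states.

If $L\le q^3/\omega^2$ or $L\ge\theta$, the menu contains all states. Otherwise call the block *sampled*. The *$J$-class* of a candidate consists of its cell and its $\tau$-groups for $\tau\in J$. A *table* assigns to each $J$-class a distribution on the $q$ values, with probabilities that are multiples of $1/\lceil q/\omega\rceil$. For every table, we draw one state, choosing the values of the candidates independently according to their classes. These states form the menu. All draws are independent.

A block has at most $q^L$ states, and $L\ge\theta$ implies $L\le L^2/\theta$. So every menu has size at most
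$$f(\xi)\,q^{L^2/\theta}\le f(\xi)\,q^{\Lambda}.\tag{6}$$

**Lemma F.1.** *For some $J$, the following holds with probability at least $0.99$. The states of $z^\star$ in dense blocks can be replaced by menu states so that the resulting plan $z'$ has $e(z')=O(\eta R)$ and $V(z')$ good.*

*Proof.* Only dense sampled blocks need to change, and all sums over blocks in this proof range over those. By (5), $\sum_IL^2\le W$.

For a candidate $i$ of $I$, let $p^J_{I,i}\in\mathbb R^q$ be the empirical distribution of the values of $z^\star_I$ on the $J$-class of $i$. Use the norm
$$\|p\|^2=\sum_IL\sum_{i\in I}\|p_{I,i}\|_2^2.$$
Then $\|p^J\|^2\le W$. Adding $\tau$ to $J$ refines the classes, so $\|p^{J\cup\{\tau\}}-p^J\|^2=\|p^{J\cup\{\tau\}}\|^2-\|p^J\|^2$.

Start from $J=\emptyset$, and add a member of $\mathcal T$ whenever this increment exceeds $\omega^2W/q$. The process stops with $|J|\le q/\omega^2$. By Cauchy–Schwarz, every $\tau\in\mathcal T$ then satisfies
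$$\sum_IL\sum_{i\in I}\big|p_{I,i}^{J\cup\{\tau\}}-p_{I,i}^J\big|\le\sqrt{qW}\sqrt{\omega^2W/q}=\omega W.\tag{7}$$
Round $p^J_I$ to a table $p_I$, changing each distribution by at most $\omega$ in $\ell_1$. Let $x_I$ be the menu state drawn from this table. The choice of $J$ and of the tables does not depend on the draws.

Let $H_\tau(x)$ count the candidates of a block by cell, $\tau$-group and value. It has $q^3$ entries, and we extend it to distributions by taking expectations. The $(J\cup\{\tau\})$-classes refine the partition by cell and $\tau$-group, so $H_\tau(p_I^{J\cup\{\tau\}})=H_\tau(z^\star_I)$. By (7) and the bound on the rounding,
$$\sum_IL\,|H_\tau(p_I)-H_\tau(z_I^\star)|\le2\omega W.$$

Now consider $Z_\tau=\sum_IL\,|H_\tau(x_I)-H_\tau(p_I)|$. The entries of $H_\tau(x_I)$ have total variance at most $L$, so $\mathbb E|H_\tau(x_I)-H_\tau(p_I)|\le\sqrt{q^3L}\le\omega L$. Thus $\mathbb EZ_\tau\le\omega W$.

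Changing the value of one candidate changes $Z_\tau$ by at most $2L$. The squares of these bounds sum to at most $4\sum_IL^3\le4\theta W$. McDiarmid's inequality gives
$$\Pr[Z_\tau>2\omega W]\le\exp\Big(-\frac{2\omega^2W^2}{4\theta W}\Big)=e^{-\omega^2\Lambda/2}\le\frac1{100N}.$$
With probability at least $0.99$, therefore,
$$\sum_IL\,|H_\tau(x_I)-H_\tau(z_I^\star)|\le4\eta R\qquad\text{for all }\tau\in\mathcal T.\tag{8}$$

Suppose that two states of a block have histograms at distance $\Delta$. After permuting candidates that have the same cell and $\tau$-group, the states differ on $\Delta/2$ candidates. By Lemma B.2, their values of $|v|$, $A_\tau$ and $e$ each differ by at most $L\Delta/2$.

So (8) gives $e(z')\le3\eta R$. With the inequality in Lemma B.2, it also shows that passing from $z^\star$ to $z'$ changes $|V|$ and every $\langle V,\mathrm{inv}(\tau)\rangle$, $\tau\in\mathcal T$, by $O(\eta R)$. Since $S\subseteq\mathcal T$, the same holds for $\langle V,\mu\rangle$. By (1), $V(z')$ is good. □

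**Options.** We use two kinds of *option*.

- A *block option* is a menu state of a block $I$. Its *site* is $I$ and its *size* is $L^2$.
- A *single option* is a state with exactly one mover $i$, in a block $I$ with $h\ge1$. Its site is $(I,i)$ and its size is $L$.

Options of size greater than $W$ are discarded. For an option $o$, write $v_o$, $e_o$ and $s_o$ for its vector, load and size. Both $|v_o|$ and $e_o$ are at most $s_o$.

A *selection* $Y$ is a set of options, at most one per site, in which no block has options of both kinds. It defines a plan $z(Y)$ by carrying out all its moves. Put $v(Y)=\sum_{o\in Y}v_o$ and $e(Y)=\sum_{o\in Y}e_o=e(z(Y))$. Let $m_I$ be the number of single options of $Y$ in block $I$.

The vectors $V(z(Y))$ and $v(Y)$ differ only on pairs whose members both have single options in the same block, and there by at most $2$. By Theorem 3.1(a),
$$|V(z(Y))-v(Y)|\le\sum_Im_I(m_I-1),\qquad|\mathrm{inv}(\sigma_{z(Y)})-v(Y)|\le e(Y)+\sum_Im_I(m_I-1).\tag{9}$$

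Call $Y$ *admissible* if its total size is at most $W$ and $m_I\le h$ in every block. In that case $\sum_Im_I(m_I-1)\le e(Y)$. Call $Y$ *good* if it is admissible, $e(Y)=O(\eta R)$, and $v(Y)$ is good.

Represent $z'$ by block options in the dense blocks and by single options elsewhere. By (5), (9) and Lemma F.1, this selection is good. From now on, fix menus for which a good selection exists.

### F.2 Guessing the heavy options

An option is *heavy* if its size is at least $\theta$, and *light* otherwise. An admissible selection has at most $\Lambda$ heavy options.

**Lemma F.2.** *In time $(ndt)^{f(\xi)}$, one can list $N^{f(\xi)}$ admissible selections, one of which is the set of heavy options of a good selection.*

*Proof.* The *type* of a heavy option $o$ consists of its level, its kind, and the integer parts of
$$\frac{|v_o|}{\omega s_o},\qquad\frac{\langle v_o,\mu\rangle}{\omega s_o},\qquad\frac{e_o}{\omega s_o}.$$
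The level and kind determine the size $s$, and there are at most $(1+1/\omega)^3$ types for each level and kind. Let
$$\lambda=\frac{2\Lambda}\omega,\qquad P(s)=\Big\lceil\frac Ws\Big(2e^{\lambda s/W}+\frac1\omega\Big)\Big\rceil.$$
A type is *abundant* if it occurs at $P(s)$ or more sites. Its *pool* then consists of $P(s)$ options of that type at distinct sites, chosen arbitrarily. The pool of any other type contains all its options.

**Some good selection uses only heavy options from the pools.** Start with a good selection. Process its heavy options of abundant type one at a time, block options first. Remove the option, and insert a uniformly random option from its pool whose site is not *blocked*, as defined next.

For a block option, a site is blocked if it currently holds a block option or more than $\omega L$ single options. Such a block carries size at least $\omega s$, so at most $W/(\omega s)$ sites of this level are blocked. When we insert a block option, we delete the single options in its block, and these are not processed later. Their total size is at most $\omega s$.

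For a single option, a site is blocked if it is in use, if its block holds a block option, or if its block holds $h$ single options. (Here $h$ is an integer.) In each block, the number of blocked sites is at most $q/L$ times the size the block carries. So at most $qW/s\le W/(\omega s)$ sites of this level are blocked.

The selection stays admissible throughout, and each choice is among at least $2(W/s)e^{\lambda s/W}$ options. Replacements preserve types, and the deleted single options have total size at most $\omega W$. Hence $|v(Y)|$, $\langle v(Y),\mu\rangle$ and $e(Y)$ each change by at most $2\omega W=2\eta R$.

It remains to bound the increase in $\langle v(Y),\mathrm{inv}(\tau_j)\rangle$. Options of one level and kind at distinct sites cover each pair at most twice, and $|\mathrm{inv}(\tau_j)|\le R\le W$. Conditioned on the past, the overlap $X=\langle v_o,\mathrm{inv}(\tau_j)\rangle$ of the inserted option therefore satisfies
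$$\mathbb EX\le\frac{2W}{2(W/s)e^{\lambda s/W}}=s\,e^{-\lambda s/W}.$$
Since $0\le X\le s$, convexity gives $\mathbb Ee^{\lambda X/W}\le1+e^{\lambda s/W}\,\mathbb EX/s\le2$.

There are at most $\Lambda$ insertions, so their total overlap $X_j$ satisfies
$$\Pr[X_j>\omega W]\le2^\Lambda e^{-\lambda\omega}\le e^{-\Lambda}<1/N.$$
Some outcome thus has $X_j\le\eta R$ for all $j$. Removing options cannot increase an overlap. By (1), the final selection in this outcome is good.

**Few sets of pool options have total size at most $W$.** By (6), a site has at most $f(\xi)q^{\Lambda s/W}$ options, where $s$ is their size. Hence, for some $C_1$ depending only on $\xi$, the pools of a given level and kind contain at most $C_1(W/s)e^{C_1\Lambda s/W}$ options.

The number of sets of pool options with total size at most $W$ is at most
$$e^{C_1\Lambda}\prod_o\Big(1+e^{-C_1\Lambda s_o/W}\Big)\le\exp\Big(C_1\Lambda+C_1\sum_{\text{levels, kinds}}\frac Ws\Big)\le e^{5C_1\Lambda}\le N^{f(\xi)}.$$
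For the second inequality, the heavy sizes of each kind are at least $\theta$ and grow by a factor of at least $q$ per level. So each kind contributes at most $2\Lambda$ to the sum.

These sets form a family closed under taking subsets, so backtracking lists them with polynomial overhead. We keep those that are admissible selections. □

### F.3 Rounding the light options

For each selection $Y_0$ listed by Lemma F.2, call a block *free* if $L<\theta$ and $Y_0$ has no option in it. If a selection has heavy part $Y_0$, all its light options lie in free blocks.

Introduce a variable $y_o\ge0$ for each light option in a free block, and a variable $u_I\ge0$ for each free block. For each free block $I$ and each $i\in I$, impose
$$u_I+\sum_{\text{block options }o\text{ of }I}y_o=1,\qquad\sum_{o\text{ at site }(I,i)}y_o\le u_I,\qquad\sum_{\text{single options }o\text{ of }I}y_o\le h\,u_I.$$
Put $\bar v=v(Y_0)+\sum_oy_ov_o$ and $\bar e=e(Y_0)+\sum_oy_oe_o$. Also impose
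$$\bar e\le C_2\eta R,\qquad c(\bar v)\le B+C_2\eta R,\qquad\kappa_{\tau_j}(\bar v)\ge D-C_2\eta R\ \text{ for all }j.$$
For a suitable absolute constant $C_2$, the good selection of Lemma F.2 makes this linear program feasible for some $Y_0$. We may assume that $C_2\eta\le1$.

Round a feasible solution independently in each free block. Choose block option $o$ with probability $y_o$. With the remaining probability $u_I$, let each site $(I,i)$ independently choose at most one single option, taking $o$ with probability $y_o/u_I$. Together with $Y_0$, this gives a selection $Y$ with $\mathbb Ev(Y)=\bar v$ and $\mathbb Ee(Y)=\bar e$.

*Proof of Lemma 5.4.* In a free block with $u_I>0$, let $\bar m$ be the sum of $y_o$ over its single options. Then $\mathbb E[m_I(m_I-1)]\le\bar m^2/u_I\le h\bar m$, which is the expected load of those options. In every other block, $m_I\le h$. So
$$\mathbb E\Big[e(Y)+\sum_Im_I(m_I-1)\Big]\le2\bar e.$$
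By (9) and Markov's inequality, $|\mathrm{inv}(\sigma_{z(Y)})-v(Y)|\le20\bar e$ with probability at least $0.9$.

Next, $v(Y)-v(Y_0)$ is a sum of independent nonnegative vectors, each of norm at most $\theta$. A free block with $L^2<\theta$ contributes one such vector. A free block with $L^2\ge\theta$ has no light block option, so $u_I=1$ and each of its sites contributes independently.

By (2), the expected norms sum to at most $q\bar e\le W$. Each of the $t+1\le N$ functions $c(v(Y))$ and $\kappa_{\tau_j}(v(Y))$ is therefore a constant plus a sum of independent terms of absolute value at most $\theta$ and total variance at most $\theta W$. By Bernstein's inequality, it deviates from its mean by more than $\omega W=\eta R$ with probability at most
$$2\exp\Big(-\frac{\omega^2W^2}{2\theta W+\frac43\theta\omega W}\Big)\le2e^{-\omega^2\Lambda/3}\le\frac2{100N}.$$

For the right grid and the right $J$, the menus and the rounding thus both succeed with probability at least $0.99\cdot0.88>1/2$. In that event $\mathrm{inv}(\sigma_{z(Y)})$ is good. By the choice of $\eta$, the ranking $\sigma_{z(Y)}$ meets the bounds in the lemma.

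The algorithm checks every ranking it generates and returns one that meets these bounds, if there is one. The numbers of grids, sets $J$, options and guesses $Y_0$ are all at most $(ndt)^{f(\xi)}$, which gives the running time. □

## G THE SPEARMAN FOOTRULE

*Proof of Theorem 6.1.* By Appendices D and E, it suffices to prove Lemma 4.2 for the footrule, with running time $(nd)^{f(k,\xi)}$. Let $\eta$ be $\xi/k^2$ divided by a sufficiently large absolute constant, and try all grids.

**From inversions to positions.** Define $(\partial v)(i)=\sum_{j>i}v_{ij}-\sum_{j<i}v_{ji}$. Then
$$\sigma(i)=i+(\partial\,\mathrm{inv}(\sigma))(i),\qquad|\partial v|\le2|v|.$$
Each cost and each pairwise distance of $k$ rankings has the form $\sum_i\phi_i(y(i))$, where $y(i)=(\sigma_a(i)-i)_{a\in[k]}$. Here $\phi_i(y)$ is either $\frac1n\sum_{\pi\in S}|i+y_a-\pi(i)|$ or $|y_a-y_b|$. Both are $1$-Lipschitz in $\ell_1$.

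For plans $z^1,\dots,z^k$ with loads at most $\eta R$, put
$$u_I(i)=\big((\partial v(z_I^a))(i)\big)_{a\in[k]},\qquad U(i)=\sum_{I\ni i}u_I(i).$$
By Theorem 3.1(a), $\sum_i\phi_i(U(i))$ is within $O(k\eta R)$ of the corresponding quantity for the rankings $\sigma_{z^a}$. For the plans given by Theorem 3.1(b), it is also within $O(k\eta R)$ of the quantity for the $\sigma_a^\star$.

**Offsets.** Consider the histogram that counts all candidates of $I$ by cell and value tuple. By Lemma B.2, $u_I(i)$ is determined by this histogram, the cell of $i$, and the value tuple of $i$. Define the *drift* of a cell to be the vector $u_I(i)$ that a candidate of that cell would have if it stayed in all $k$ states. The drift depends only on the histogram entries of the other cells.

The *offset* $o_I\in\{-d,\dots,d\}^k$ is the sum of the drifts of the cells that contain $I$, over all blocks above $I$. Define
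$$\Phi=\sum_i\phi_i(0)+\sum_I\sum_{i\in I}\big[\phi_i(o_I+u_I(i))-\phi_i(o_I)\big].$$
Suppose that, in the bracket for $(I,i)$, we replace $o_I$ by the sum of $u_{I'}(i)$ over the blocks $I'$ above $I$. The expression then telescopes to $\sum_i\phi_i(U(i))$.

This replacement changes nothing unless $i$ moves above $I$ in some plan. In that case it changes the bracket by at most $2|u_I(i)|\le2kL$. If the highest move of $i$ is at level $\ell$, the lengths of the lower blocks containing $i$ sum to at most $2h_\ell$. Therefore
$$\Big|\Phi-\sum_i\phi_i(U(i))\Big|\le4k\sum_ae(z^a)\le4k^2\eta R.\tag{10}$$

**The dynamic program.** We compute all attainable vectors consisting of the $k$ loads and the $k+\binom k2$ values of $\Phi$, with one witness for each. The coordinates, and all their partial sums, are multiples of $1/(nq)$ of absolute value at most $f(k,\xi)d^{O(1)}$. So there are at most $(nd)^{f(k,\xi)}$ such vectors.

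Working upward, compute for every block and every offset the set of vectors that the block and the blocks below it can contribute. To process a block, try each of its $(d+1)^{q^{k+1}}$ or fewer histograms. The histogram fixes the offsets of the children, and it fixes $u_I(i)$ as a function of the cell and value tuple of $i$.

Assign value tuples to the candidates one at a time, recording the partial histogram and the partial vector. Keep the outcomes that end in the chosen histogram, and add vectors from the children in all possible ways. Finally, combine the top-level blocks one at a time, each with offset $0$. This takes time $(nd)^{f(k,\xi)}$.

For every attainable vector whose loads are at most $\eta R$, output the rankings defined by its witness. The plans of Theorem 3.1(b) attain one of these vectors. By (10), applied both to those plans and to the witness, the output reproduces every cost and pairwise distance of the $\sigma_a^\star$ within $O(k^2\eta R)\le\xi R$. □
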